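# A short proof that a weak cubic nonlinearity selects hexagonal grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorscher, Mel, Ganguli and Ocko trace the hexagonal firing fields of grid cells to a broken tie. Their position encoding objective rewards all mixtures of plane waves on a ring equally, and the cubic term of a softened nonnegativity constraint decides in favor of hexagons. Here we give a short, complete proof of this result. We assume finitely many spatial frequencies, the best of which lie on a circle and include three that sum to zero. We show that as a positive cubic coefficient tends to zero, the shape of every nonconstant optimal single-cell map approaches a hexagonal grid. The proof has two steps. Comparing an optimal map with a hexagonal grid of the same mean and variance reduces the problem to the ring. On the ring, each rescaled Fourier coefficient of an optimum is the product of its two neighbors, and this one recurrence determines the pattern. The same argument handles smooth nonlinearities with positive third derivative at the origin, in the limit of small amplitude.

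## 1 Introduction

Why should a neuron that encodes position fire on a hexagonal lattice [2]? Mechanistic models produce such lattices from suitably chosen recurrent connections [3, 4], and normative models find grid-like units in networks trained on spatial tasks [5, 6, 7]. In particular, Dordek et al. [5] observed that nonnegativity turns square grids into hexagonal ones. The explanations that have been offered for this effect are reviewed in [8].

The central result of Sorscher et al. [1, Section 3.2] is that a weak, softened nonnegativity constraint makes hexagonal maps optimal. Their argument has three stages. It expands the objective in Fourier space and sets aside the constant, linear and quadratic parts of the constraint one at a time. It then appeals to degenerate perturbation theory to confine the optimum to a ring of wavevectors. Finally, it identifies the amplitudes and phases that maximize the cubic term on that ring. The first two stages are informal, and the maximizer in the third is stated without proof. The shortest completion of the third stage known to us chains three inequalities and tracks equality in each: one aligns the phases in a resonant triple, one balances its amplitudes, and one concentrates the power in a single triple.

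The underlying mechanism is classical. Resonant triples select hexagons in convection [9, 10] and in the Landau theory of crystallization [11]. The stationarity equation that we use is the quadratic part of the standard amplitude equations [12], and superpositions of several hexagonal patterns are familiar in that setting [13]. We claim no novelty for this equation or for the equal amplitudes that it implies. The extremal value $\sqrt{2/3}$ below also appears in recent work on cubic moments of eigenfunctions [14].

Here we prove the whole selection result with less machinery. A single comparison replaces the first two stages, since it cancels all the lower-order terms exactly. A single recurrence replaces the three optimizations of the last stage. The only tools are Parseval's identity, compactness of a finite-dimensional sphere and Lagrange's multiplier rule.

## 2 Position encoding leaves a ring of tied solutions

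We start from the single-cell objective of [1, Eqs. 6–8]. Let $K\subset\mathbb R^2$ be a finite set of wavevectors with $0\in K=-K$. A *map* is a real function

$$g(x)=\sum_{k\in K}\tilde g(k)\,e^{ik\cdot x},\qquad \tilde g(-k)=\overline{\tilde g(k)},$$

and we set $\tilde g=0$ outside $K$. We write $\langle\cdot\rangle$ for the spatial average, which extracts the constant Fourier coefficient. A *unit map* has $\langle g^2\rangle=\sum_k|\tilde g(k)|^2=1$.

The place cell covariance is translation invariant, so it acts on plane waves through real eigenvalues $\tilde\Sigma(k)=\tilde\Sigma(-k)$. The task is to maximize

$$\mathcal L(g)=Q(g)+\langle\sigma(g)\rangle,\qquad Q(g)=\sum_k\tilde\Sigma(k)\,|\tilde g(k)|^2, \tag{1}$$

over unit maps, where $\sigma(t)=\sigma_0+\sigma_1t+\sigma_2t^2+\sigma_3t^3$ is the softened nonnegativity constraint. Maximizers exist by compactness.

**Ring assumption.** The set $R\subset K$ on which $\tilde\Sigma$ attains its maximum $\Sigma_*$ lies on a circle $|k|=k^*>0$ and contains three vectors that sum to zero.

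This makes explicit the setting of [1, Section 3.2]. Appendix B shows why the triple and the finiteness of $K$ are needed. We put $\Delta=\Sigma_*-\tilde\Sigma(0)>0$.

A *ring map* is a map whose coefficients vanish outside $R$. Every unit map satisfies $Q\le\Sigma_*$, with equality exactly for ring maps. This is the tie to be broken.

Three vectors of equal length that sum to zero form, together with their negatives, a regular hexagon centered at the origin. A *hexagonal grid* is a map

$$H(x)=\frac1{\sqrt6}\sum_{k\in X}e^{ik\cdot(x-x_0)},$$

where $X\subset R$ is the vertex set of such a hexagon and $x_0\in\mathbb R^2$. These are the patterns of [1, Eq. 10] whose three phases sum to zero. Since $X$ contains twelve ordered triples with sum zero,

$$\langle H\rangle=0,\qquad \langle H^2\rangle=1,\qquad \langle H^3\rangle=12\cdot6^{-3/2}=\sqrt{2/3}.$$

Finally, a nonconstant unit map can be written uniquely as $g=m+sh$ with $\langle h\rangle=0$, $\langle h^2\rangle=1$, $s>0$ and $m^2+s^2=1$. We call $m$ its *mean* and $h$ its *shape*.

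**Theorem 1.** *Let $K$ be finite and suppose that the ring assumption holds.*

1. *Every unit ring map $h$ satisfies $\langle h^3\rangle\le\sqrt{2/3}$, with equality if and only if $h$ is a hexagonal grid.*
2. *For every $\delta>0$ there is an $\varepsilon>0$ such that, for $0<\sigma_3<\varepsilon$ and arbitrary $\sigma_0,\sigma_1,\sigma_2$, the shape $h$ of any nonconstant maximizer of $\mathcal L$ satisfies $\sup_x|h(x)-H(x)|<\delta$ for some hexagonal grid $H$.*
3. *If $\sigma_1$ is fixed and $|\sigma_1|<2\Delta$, the mean of any maximizer tends to $\sigma_1/(2\Delta)$ as $\sigma_3\to0$. In particular, maximizers are nonconstant for small $\sigma_3$.*

The substitution $g\to-g$ gives the corresponding result for $\sigma_3<0$, with $-H$ in place of $H$.

## 3 A weak cubic term breaks the tie in favor of hexagons

### 3.1 One comparison reduces the problem to the ring

For a unit map $m+sh$ as above, expanding Eq. 1 gives

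$$\mathcal L(m+sh)=c+s^2Q(h)+\sigma_3s^3\langle h^3\rangle, \tag{2}$$

where $c=\tilde\Sigma(0)m^2+\sigma_0+\sigma_1m+\sigma_2+\sigma_3(m^3+3ms^2)$ does not depend on the shape. A maximizer does at least as well as $m+sH$, which has the same $c$. Subtracting the two values and dividing by $s^2$, we obtain

$$0\le\Sigma_*-Q(h)\le\sigma_3\,s\left(\langle h^3\rangle-\sqrt{2/3}\right). \tag{3}$$

Now take any sequence of nonconstant maximizers with $\sigma_3\downarrow0$. Their shapes lie on a finite-dimensional unit sphere, so a subsequence converges, in coefficients and hence uniformly, to some $h_*$. The right side of Eq. 3 tends to zero, so $h_*$ is a unit ring map. The right side is also nonnegative, so $\langle h_*^3\rangle\ge\sqrt{2/3}$. Part 1, proved below, then makes $h_*$ a hexagonal grid. No such sequence of shapes can therefore stay a distance $\delta$ from all hexagonal grids, which is part 2.

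For part 3, put $m_*=\sigma_1/(2\Delta)\in(-1,1)$. Eq. 2 also holds for constant maps, with $s=0$, and it can be rewritten as

$$\mathcal L(m+sh)=\text{const}-\Delta(m-m_*)^2-s^2\big(\Sigma_*-Q(h)\big)+O(\sigma_3).$$

Comparing a maximizer with $m_*+\sqrt{1-m_*^2}\,H$ gives $\Delta(m-m_*)^2=O(\sigma_3)$, as required.

### 3.2 On the ring, each coefficient is the product of its neighbors

It remains to prove part 1. Let $h$ maximize $\langle h^3\rangle$ among unit ring maps. By Lagrange's rule there is a $\lambda$ with $\langle h^2v\rangle=\lambda\langle hv\rangle$ for every ring map $v$. In other words, $h^2$ and $\lambda h$ have the same Fourier coefficients on $R$. Taking $v=h$ gives $\lambda=\langle h^3\rangle\ge\langle H^3\rangle=\sqrt{2/3}$.

A vector $k$ on the circle is a sum of two vectors on the circle in only one way, namely $k=k^++k^-$, where the *neighbors* $k^\pm$ are its rotations by $\pm60^\circ$. Hence $\lambda\tilde h(k)=2\tilde h(k^+)\tilde h(k^-)$ for $k\in R$. In terms of $b=2\tilde h/\lambda$,

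$$b(k)=b(k^+)\,b(k^-)\qquad(k\in R). \tag{4}$$

Suppose that $b(p)\ne0$. By Eq. 4, both neighbors of $p$ have nonzero coefficients. They therefore lie in $R$, and we can apply Eq. 4 again. Writing $q=p^+$, $z=b(p)$ and $w=b(q)$, and walking once around the circle, we find

$$\begin{array}{c|cccccc} k & p & q & q-p & -p & -q & p-q\\ \hline b(k) & z & w & w/z & 1/z & 1/w & z/w \end{array}$$

Because $h$ is real, $1/z=\bar z$ and $1/w=\bar w$, so $|z|=|w|=1$. Because $p$ and $q$ are linearly independent, there is an $x_0$ with $z=e^{-ip\cdot x_0}$ and $w=e^{-iq\cdot x_0}$. The table now says that $b(k)=e^{-ik\cdot x_0}$ at all six vertices.

Thus $\tilde h$ is supported on some number $n\ge1$ of disjoint hexagons, and each carries a multiple of a hexagonal grid with coefficients of modulus $\lambda/2$. Normalization gives

$$6n\,(\lambda/2)^2=1,\qquad\text{that is,}\qquad \lambda=\sqrt{\frac{2}{3n}}. \tag{5}$$

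Since $\lambda\ge\sqrt{2/3}$, we must have $n=1$. So $\lambda=\sqrt{2/3}$ and $h$ is a hexagonal grid. This completes the proof of Theorem 1. $\square$

Part 1 does not depend on how the circle is sampled. Any finite mixture of plane waves on the circle is a ring map for a suitable $R$. Absolutely convergent infinite mixtures obey the same bound by truncation, and one that attains it satisfies Eq. 4 on the whole circle, so it too is a hexagonal grid.

### 3.3 At small amplitude, a smooth nonlinearity acts like its cubic term

In [1], the cubic $\sigma$ is the truncated Taylor series of a general nonlinearity. Our comparison also justifies this truncation.

**Corollary 2.** *Let $K$ be finite, suppose that the ring assumption holds, and let $\sigma\in C^3(\mathbb R)$ satisfy $\sigma'''(0)>0$. As $\varepsilon\downarrow0$, the uniform distance from any maximizer of $Q(g)+\langle\sigma(\varepsilon g)\rangle$ among unit maps to the set of hexagonal grids tends to zero.*

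An example is the negativity penalty $\sigma(t)=-e^{-t}$. The proof adds only a Taylor remainder to Eq. 3 and is given in Appendix A.

## 4 Normative and mechanistic models share their fixed points

Sorscher et al. also connect the encoding problem to attractor networks [1, Section 5]. This is independent of Theorem 1, and we include it for completeness. Here $g$ is a vector of firing rates, $\Sigma$ is a symmetric matrix and $[t]_+=\max(t,0)$. Fix $\lambda>0$ and $\mu\in\mathbb R$, and put $\eta=\lambda g-\Sigma g-\mu\mathbf 1$.

**Proposition 3.** *For $g\ge0$, the following are equivalent.*

1. *The vector $g$ is a fixed point of the network $\tau\dot g=-g+[(\Sigma g+\mu\mathbf 1)/\lambda]_+$.*
2. *The vector $g$ is a fixed point of projected gradient ascent, in which $\dot g_x=-\eta_x$ where $g_x>0$ and $\dot g_x=[-\eta_x]_+$ where $g_x=0$.*
3. *We have $\eta\ge0$ and $\eta_xg_x=0$ for all $x$.*

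The third statement is the first-order (KKT) condition, with multipliers $\lambda$ and $\mu$, for maximizing $\tfrac12g^T\Sigma g$ over nonnegative vectors with the same norm and sum as $g$. The proof, in Appendix A, is the standard rewriting of complementarity as a minimum [15].

## 5 Discussion

Hexagon selection in this model rests on Eqs. 3 and 4. The first shows that no perturbation expansion of the optimizer is needed, and that $\sigma_0$, $\sigma_1$ and $\sigma_2$ need not be small for the conclusion about shape. The second delivers the geometry, the equal amplitudes and the phase relation together. It also describes the competitors. Section 3.2 used maximality only to obtain stationarity and the lower bound on $\lambda$. Every stationary unit ring map with positive third moment is therefore an equal mixture of $n$ hexagonal grids, with third moment $\sqrt{2/(3n)}$.

Like the derivation in [1], Theorem 1 concerns one cell and a softened constraint in the weak limit. We make no claim about global optima under the hard constraint $g\ge0$, or about the hierarchy of scales formed by many cells. The evidence for these in [1] consists of simulations and comparisons between particular patterns. In the many-cell problem, wavevectors on different rings interact, so a coefficient can have more than one pair of neighbors. A proof there would need a substitute for Eq. 4.

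## A Proofs of the companion results

*Proof of Corollary 2.* Unit maps are bounded by $B=|K|^{1/2}$. Approximating $\sigma$ uniformly by polynomials shows that $\langle\sigma(\varepsilon g)\rangle$ exists and is continuous in $g$, so maximizers exist. This term tends to $\sigma(0)$ uniformly over unit maps, and comparison with $H$ gives $Q(g)\to\Sigma_*$ for maximizers. Since $Q(g)\le\Sigma_*-\Delta m^2$, it follows that $m\to0$ and $s\to1$.

Put $\sigma_3=\sigma'''(0)/6$. Taylor's theorem about $\varepsilon m$ gives, uniformly for $|t|\le B$,

$$\sigma(\varepsilon m+\varepsilon st)=c_0+c_1t+c_2t^2+\varepsilon^3s^3\big(\sigma_3t^3+o(1)\big),$$

where $c_0,c_1,c_2$ do not depend on $t$. The first three terms have the same average for $t=h(x)$ as for $t=H(x)$. Comparing $m+sh$ with $m+sH$ therefore yields

$$0\le\Sigma_*-Q(h)\le\varepsilon^3\sigma_3\,s\left(\langle h^3\rangle-\sqrt{2/3}+o(1)\right).$$

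As after Eq. 3, every limit of shapes is a unit ring map with third moment at least $\sqrt{2/3}$, and hence is a hexagonal grid. Since $g-h\to0$ uniformly, the claim follows. $\square$

*Proof of Proposition 3.* In each coordinate,

$$\lambda g-[\Sigma g+\mu\mathbf 1]_+=\lambda g-[\lambda g-\eta]_+=\min(\lambda g,\eta).$$

Each of the three statements thus says that $\eta_x=0$ where $g_x>0$ and that $\eta_x\ge0$ where $g_x=0$. $\square$

## B The role of the assumptions

**Lemma B.1.** *In a square periodic box, no three nonzero wavevectors of equal length sum to zero.*

*Proof.* After scaling, the wavevectors lie in $\mathbb Z^2$. Two members $p,q$ of such a triple would have $|\det(p,q)|=\frac{\sqrt3}{2}|p|^2$, which is irrational. $\square$

In such a box the cubic term vanishes on every ring, and no exactly regular hexagon of wavevectors is available. The triple in the ring assumption therefore cannot be omitted. A periodic box with side ratio $\sqrt3$ does contain such triples.

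**Lemma B.2.** *If all finite sums of plane waves are allowed, $\tilde\Sigma$ is bounded and $\sigma_3>0$, then $\mathcal L$ is unbounded above on unit maps.*

*Proof.* Choose a vector $v$ with $0<3n|v|<k^*$, and let $E=(2n+1)^{-1/2}\sum_{|j|\le n}e^{ij\,v\cdot x}$. Every nonzero frequency of a power of $H$ has length at least $k^*$, so $\langle(HE)^r\rangle=\langle H^r\rangle\langle E^r\rangle$ for $r=1,2,3$. Thus $HE$ is a unit map of mean zero, and

$$\langle(HE)^3\rangle=\sqrt{2/3}\;\frac{3n^2+3n+1}{(2n+1)^{3/2}}\longrightarrow\infty.$$

The other terms of $\mathcal L$ stay bounded. $\square$

Some restriction on frequencies is therefore needed for an optimum to exist. In [1] it comes from sampling space at finitely many positions. Theorem 1 and its proof also hold on a periodic lattice of pixels, with wavevectors added modulo the reciprocal lattice, provided that every nonzero reciprocal vector is longer than $3k^*$. Section 3.1 is unchanged. In Section 3.2, a congruence $p+q\equiv k$ among vectors of $R$ is then an equality, because $|p+q-k|\le3k^*$.
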